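# Frank–Wolfe Self-Play Tracks the Optimal Allocation with Bounded Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the pull counts of Frank–Wolfe Self-Play (FWSP), the greedy rule of Liu, Qin and You for the pure-exploration game, can drift from the optimal allocation. FWSP never computes this allocation. On a bilinear instance it reduces to fictitious play and drifts by order $\sqrt n$ in $n$ rounds. We show that this behavior is exceptional. For best-arm identification in every unstructured exponential-family bandit, and in almost every Gaussian linear bandit, the counts stay within a constant of the optimal ones forever, under any tie-breaking. The duality gap is therefore $O(1/n)$. In linear bandits the damping comes from correlation between the gap estimates. Known $O(1/n)$ bounds for this iteration on polytopes require a coercive Jacobian, which fails here because the skeptic's payoff is linear. We replace coercivity by an isotropy condition and show that this condition cannot be weakened. We also prove that the continuous-time dynamics reach the equilibrium in finite time in the unstructured case. When the parameter is estimated from data, a plug-in version stays almost surely within $O(\log n)$ pulls of the estimated optimal allocation.

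## 1 Introduction

Many sequential experiments end with a choice among finitely many hypotheses, such as which of $K$ arms has the largest mean (best-arm identification, BAI). The efficient division of measurements is described by a zero-sum game (Chernoff, 1959; Garivier and Kaufmann, 2016). An experimenter chooses proportions $p\in\Delta_K$. A skeptic names a scenario $x\in\mathcal X$ under which the answer would change, and pays $D(p,x)$, the information per sample that $p$ provides against $x$. When the skeptic randomizes, the value is
$$F^*=\max_{p\in\Delta_K}\min_{\mu\in\Delta_{|\mathcal X|}}F(p,\mu),\qquad F(p,\mu)\triangleq\sum_{x\in\mathcal X}\mu_xD(p,x).\tag{1}$$

The classical use of this game is to compute an optimal $p^*$ and track it. Pulling the arm that lags furthest behind $np^*$ keeps every count within a constant of its target. Liu, Qin and You (2025), henceforth LQY, propose a rule that computes no target. With counts $N_n=np_n$ and $M_n=n\mu_n$, their *Frank–Wolfe Self-Play* is
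$$\begin{aligned}N_{n+1}&=N_n+e_{i_n},& i_n&\in\arg\max_i\,[\nabla_pF(p_n,\mu_n)]_i,\\ M_{n+1}&=M_n+e_{x_n},& x_n&\in\arg\min_x D(p_n,x).\end{aligned}\tag{2}$$
For unstructured and linear BAI they prove that $F(p_n,\mu_n)\to F^*$, without a rate.

What does it cost, in pulls, to do without a target? One would expect the cost to grow with $n$. On a bilinear instance, (2) is fictitious play, whose counts can spiral outward. Moreover, the skeptic's payoff is linear in every instance, so nothing on the skeptic's side damps the rotation. Nevertheless:

> *Outside exceptional instances, self-play is never more than a constant number of pulls away from exact tracking.*

Curvature on the experimenter's side drains energy whenever the experimenter's counts move relative to their target, and the skeptic cannot sustain an oscillation alone.

### 1.1 Contributions

**Bounded tracking error.** We prove that $\sup_n\|N_n-np^*\|<\infty$, uniformly over initialization and tie-breaking (Theorem 1). This covers every unstructured instance and almost every linear instance. It settles the order of convergence of FWSP on these instances, since one-hot rules cannot approach a mixed $p^*$ faster than $1/n$.

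**Correlation as the source of damping.** In a linear bandit, we join two binding scenarios when their gap estimates are correlated. At a unique, strictly complementary equilibrium, connectivity of this graph suffices for bounded error (Lemma 2). For almost every instance the graph is complete (Proposition 1).

**Frank–Wolfe without coercivity.** We prove an $O(1/n)$ bound for variational inequalities on polytopes that allows the quadratic form of the Jacobian to vanish on a subspace (Theorem 3). The main requirement is that the Jacobian's bilinear form vanish there too. This requirement is necessary for a bound valid on all polytopes (Proposition 3).

**Continuous time and learning.** For unstructured BAI, the exponential convergence proved by LQY is in fact convergence in finite time (Theorem 2). With estimated parameters, the tracking error is $O(\log n)$ almost surely (Theorem 4).

### 1.2 Related Work

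Track-and-Stop (Garivier and Kaufmann, 2016) solves (1) in every round. Ménard (2019), Degenne et al. (2019, 2020) and Wang et al. (2021) replace the solver by an online method whose iterates are then tracked. Their bounds on the lost information grow polynomially in $n$. Bandyopadhyay et al. (2024) build a top-two rule from the balance equations of unstructured BAI, and its fluid limit also settles in finite time.

The iteration (2) is a Frank–Wolfe method for a saddle point. Gidel et al. (2017) obtain rates under curvature on both sides. Hough (2026) proves convergence for monotone $C^1$ operators, with rates on strongly convex sets. In the bilinear case the gap decays as $n^{-1/2}$ for identity matrices with lexicographic tie-breaking (Abernethy et al., 2021), and it can decay at an arbitrarily slow polynomial rate in general (Abernethy et al., 2026).

The closest work is by Harks (2026a,b). He extends the perceptron cycling theorem of Block and Levin (1970) to nonsymmetric operators. He deduces an $O(1/n)$ rate on polytopes when the Jacobian is coercive along the optimal face. That hypothesis fails for (1) whenever two scenarios bind, and so for every unstructured instance with $K\ge3$. Theorem 3 contains his rate for the step size $1/(n+1)$ and uses his reduction to an additive recursion. He also treats other step sizes, and his cycling constant is computable, whereas ours comes from compactness.

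We borrow several other ideas. The energy identity is the Lyapunov computation of LQY, which follows Hofbauer and Sorin (2006). The use of homogeneity to get finite-time convergence and bounded discretization error is familiar from sliding-mode control (Levant, 2005) and fluid limits of queues (Dai, 1995). The cross term in Lemma 5 is in the spirit of hypocoercivity (Villani, 2009). Our treatment of degenerate solutions resembles oscillation estimates for reflected paths (Bernard and El Kharroubi, 1991). The genericity proof follows the pattern of Spingarn and Rockafellar (1979).

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, and $\|\cdot\|$ for the Euclidean norm. For an index set $I$, $T_I$ is the space of vectors supported on $I$ whose entries sum to zero. A *run* is any sequence generated by the rule under discussion.

**Organization.** Section 2 gives examples, and Section 3 defines the instances we cover. Section 4 describes the dynamics and their local form. Section 5 contains the main results, and Section 6 treats learning. Longer proofs are in Section 7.

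## 2 A Case Study on Correlated Gaps

In a Gaussian linear bandit, arm $i$ has a feature $a_i\in\mathbb R^d$ and returns $\mathcal N(a_i^\top\theta,\sigma_i^2)$. We assume that the features span $\mathbb R^d$ and that the best arm $I^*$ is unique. Scenario $x\in\mathcal X=[K]\setminus\{I^*\}$ asserts that $x$ beats $I^*$. With $\delta_x=a_{I^*}-a_x$ and $V_p=\sum_ip_i\sigma_i^{-2}a_ia_i^\top$,
$$D(p,x)=\min_{u:\ \delta_x^\top u=\delta_x^\top\theta}\tfrac12u^\top V_pu=\frac{(\delta_x^\top\theta)^2}{2\,\delta_x^\top V_p^{-1}\delta_x},\tag{3}$$
where the last formula applies when $V_p\succ0$. Under fixed counts $np$, the least-squares estimates of the gaps of $x$ and $x'$ have covariance $\delta_x^\top V_p^{-1}\delta_{x'}/n$.

**Example 1 (Uncorrelated gaps).** Take the bilinear instance of LQY: unit variances, $\theta=(1,1)$, $a_1=-e_1$, $a_2=-e_2$ and $a_3=0$. Then $F=(\mu_1p_1+\mu_2p_2)/2$ and $p^*=(\frac12,\frac12,0)$. Start from uniform strategies and break ties by the smaller index. The pair $(N_{n,1}-N_{n,2},\,M_{n,1}-M_{n,2})$ equals $(2,0)$ at $n=2$. From $(k,0)$ it passes through $(0,-k-2)$, $(-k-2,0)$ and $(0,k+2)$, and reaches $(k+4,0)$ after $4k+10$ rounds. At these times $N_{n,1}-N_{n,2}\sim\sqrt{2n}$.

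**Example 2 (Slightly correlated gaps).** Move the third arm to $a_3=(\epsilon,\epsilon)$, with $0<\epsilon\le\frac12$. At $p^*=(\frac12,\frac12,0)$ and $\mu^*=(\frac12,\frac12)$, the gradient $\nabla_pF$ is proportional to
$$\big((1+\epsilon)^2+\epsilon^2,\ (1+\epsilon)^2+\epsilon^2,\ 2\epsilon^2(1+2\epsilon)^2\big).$$
The third entry is strictly smallest, so this pair is still an equilibrium and every optimal $p$ has $p_3=0$. The two variances in (3) then sum to a multiple of $1/p_1+1/p_2$, which forces $p_1=p_2$. Equality of the first two partial derivatives forces $\mu_1=\mu_2$. Thus the equilibrium is unique and unchanged. Now, however, $\delta_1^\top V_{p^*}^{-1}\delta_2=4\epsilon(1+\epsilon)\ne0$, and Theorem 1 shows that $N_{n,1}-N_{n,2}$ is bounded.

**Example 3 (An irrational target).** For three independent unit-variance arms with means $(1,0,0)$, we have $p_1^*=\sqrt2-1$. LQY observe that ordinary Frank–Wolfe converges to the wrong allocation here. Theorem 1 shows that FWSP pulls the first arm $(\sqrt2-1)n+O(1)$ times.

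## 3 Problem Formulation

We consider the two models of LQY. The *linear* model is (3). In the *unstructured* model, rewards belong to a regular one-parameter exponential family with means $\theta_1,\dots,\theta_K$, the best arm is unique, and
$$D(p,x)=\min_{\lambda\in[\theta_x,\theta_{I^*}]}\big\{p_{I^*}\mathrm{KL}(\theta_{I^*}\|\lambda)+p_x\mathrm{KL}(\theta_x\|\lambda)\big\}.\tag{4}$$
In this model we set $V_p=\mathrm{diag}(p)$. We extend $D$ and $F$ to nonnegative vectors by the same formulas. At a nonsmooth point, a *gradient* means any convex combination of limits of gradients at strictly positive points.

**Lemma 1.** *The following hold in both models.*

*(a) $D(\cdot,x)$ is nonnegative, concave, nondecreasing, homogeneous of degree one and Lipschitz on $\mathbb R^K_{\ge0}$. It is jointly continuous in $(p,\theta)$. Whether it vanishes depends only on the support of $p$.*

*(b) If $\min_xD(p,x)>0$, then $V_p\succ0$ and every $D(\cdot,x)$ is smooth near $p$, jointly with $\theta$.*

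*(c) For $\mu\in\Delta_{|\mathcal X|}$, every gradient $g$ of $F(\cdot,\mu)$ at $p$ satisfies $g\ge0$, $p^\top g=F(p,\mu)$ and $\max_ig_i\ge F^*>0$.*

In particular, $F$ is smooth near every equilibrium $(p^*,\mu^*)$. Let $G$ be the matrix with columns $\nabla_pD(p^*,x)$, and let $H=-\nabla^2_{pp}F(p^*,\mu^*)\succeq0$. The KKT conditions read
$$G\mu^*\le F^*\mathbf 1,\qquad G^\top p^*\ge F^*\mathbf 1.\tag{5}$$
Let $\mathcal A$ and $\mathcal B$ be the sets of arms and scenarios for which equality holds. They contain the supports of $p^*$ and $\mu^*$, respectively. The equilibrium is *strictly complementary* if they equal these supports.

**Definition 1.** An equilibrium is *regular* if

- (R1) $H$ is positive definite on $T_{\mathcal A}$;
- (R2) the columns of $G$ indexed by $\mathcal B$, restricted to the support of $p^*$, are linearly independent.

These are second-order and independence conditions of the usual kind in nonlinear programming. They do not include strict complementarity.

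**Definition 2.** In the linear model, the *correlation graph* has vertex set $\mathcal B$ and joins distinct $x,x'$ when $\delta_x^\top V_{p^*}^{-1}\delta_{x'}\ne0$.

**Lemma 2.**

*(a) A regular equilibrium is the only equilibrium.*

*(b) In the unstructured model, the equilibrium is regular and strictly complementary.*

*(c) In the linear model, a unique, strictly complementary equilibrium with a connected correlation graph is regular.*

**Proposition 1.** *Fix $K\ge d\ge2$. For Lebesgue-almost every $(a_1,\dots,a_K,\theta,\sigma_1^2,\dots,\sigma_K^2)$, the equilibrium is unique and strictly complementary, and its correlation graph is complete.*

## 4 Self-Play in Discrete and Continuous Time

Write $z=(p,\mu)$ and $\Phi(z)=(-\nabla_pF,\nabla_\mu F)$. Let $\mathcal V$ be the set of pairs $(e_i,e_x)$, and let $P=\mathrm{conv}\,\mathcal V$. Then (2), started anywhere in $P$, is
$$z_{n+1}=z_n+\frac{v_n-z_n}{n+1},\qquad v_n\in\arg\min_{v\in\mathcal V}\langle\Phi(z_n),v\rangle.\tag{6}$$
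On the smooth region, the differential inclusion of LQY is
$$\dot z\in\arg\min_{v\in P}\langle\Phi(z),v\rangle-z.\tag{7}$$

We need a uniform and perturbed form of their convergence theorem. Section 7 gives a short proof.

**Proposition 2.** *Fix a sequence $\rho_n\to0$. Consider one-hot runs in which, for every $n$, at most $\rho_nn$ of the first $n$ rounds are exceptional. In every other round $k$, both players follow (2) for a parameter within $\rho_k$ of $\theta$. Then the distance from $z_n$ to the equilibrium set tends to zero, uniformly over these runs.*

The local analysis applies more generally. Let $\mathcal V$ be any finite subset of a Euclidean space and $P$ its convex hull. Let $z^*\in P$ satisfy $\langle\Phi(z^*),v-z^*\rangle\ge0$ on $P$, and let $\Phi$ be differentiable at $z^*$ with Jacobian $J$. Define
$$S=\{v-z^*:v\in\mathcal V,\ \langle\Phi(z^*),v-z^*\rangle=0\},\qquad Q=\mathrm{conv}\,S,\qquad E=\mathrm{span}\,S.$$
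Then $0\in Q$ and $\Phi(z^*)\perp E$. Let $Q_0$ be the smallest face of $Q$ containing $0$, and put
$$E_0=\mathrm{span}\,Q_0,\qquad L=\{\zeta\in E:\langle J\zeta,\zeta\rangle=0\},\qquad Y=\{\zeta\in E:J\zeta\perp E_0\}.$$
The *energy* of $\zeta\in E$ is
$$W(\zeta)\triangleq-\min_{s\in Q}\langle J\zeta,s\rangle\ge0.$$

**Assumption 1.** We have $\langle J\zeta,\zeta\rangle\ge0$ on $E$, so that $L$ is a subspace. Moreover:

- (A1) $\langle J\ell,\ell'\rangle=0$ for all $\ell,\ell'\in L$;
- (A2) $L\cap Y=\{0\}$.

Condition (A1) says that $L$ is isotropic: there is no rotation among the undamped directions. Coercivity is the special case $L=\{0\}$.

**Lemma 3.** *A regular equilibrium of (1) satisfies Assumption 1. If it is strictly complementary, then $E_0=E$.*

*Proof.* Here $E=T_{\mathcal A}\times T_{\mathcal B}$ and $E_0=T_{\mathrm{supp}\,p^*}\times T_{\mathrm{supp}\,\mu^*}$, and
$$\langle J(h,\eta),(h',\eta')\rangle=h'^\top Hh-h'^\top G\eta+h^\top G\eta'.$$
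By (R1), $L=\{0\}\times T_{\mathcal B}$, and (A1) follows. If $(0,\eta)\in Y$, then $G\eta$ is constant on the support of $p^*$. The constant is $p^{*\top}G\eta=F^*\sum_x\eta_x=0$, so $\eta=0$ by (R2). ∎

**Lemma 4.** *Under Assumption 1, $E=E_0\oplus Y$. If $\pi$ is the projection onto $Y$ along $E_0$, then $W(\zeta)\ge c_0\|\zeta-\pi\zeta\|$ on $E$ for some $c_0>0$. In particular, $W(\zeta)\ge c_0\|\zeta\|$ when $E_0=E$.*

*Proof.* We have $E_0\cap Y\subseteq L\cap Y=\{0\}$ and $\dim Y\ge\dim E-\dim E_0$, which gives the decomposition. Since $Q$ contains a ball of $E_0$ around $0$, $W(\zeta)$ is at least a constant times $\|\mathrm{Proj}_{E_0}J\zeta\|$. The map $\mathrm{Proj}_{E_0}J$ vanishes on $Y$ and is injective on $E_0$. ∎

We also use the following envelope identity. If $y(t)$ is locally Lipschitz and $s(t)$ minimizes $\langle y(t),\cdot\rangle$ over a fixed polytope, then
$$\frac{d}{dt}\min_s\langle y(t),s\rangle=\langle\dot y(t),s(t)\rangle\quad\text{for almost every }t.\tag{8}$$
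Indeed, $\langle y(\tau),s(t)\rangle-\min_s\langle y(\tau),s\rangle$ is nonnegative and vanishes at $\tau=t$.

## 5 Convergence Analysis

Our main result bounds the tracking error of the unmodified algorithm.

**Theorem 1.** *Suppose the instance has a regular equilibrium $(p^*,\mu^*)$. There is a constant $C$, depending only on the instance, such that every run of FWSP satisfies, for all $n\ge1$,*
$$\|N_n-np^*\|+\|M_n-n\mu^*\|\le C,\qquad \max_qF(q,\mu_n)-\min_\nu F(p_n,\nu)\le\frac Cn.$$
*This applies to*

1. *every unstructured instance;*
2. *every linear instance with a unique, strictly complementary equilibrium and a connected correlation graph;*
3. *almost every linear instance with $K\ge d\ge2$, in the sense of Proposition 1.*

In particular, the information collected satisfies $\min_xD(N_n,x)\ge nF^*-C$. The order of the first bound is optimal whenever $p^*$ is not a vertex, because each pull changes $N_n-np^*$ by $e_{i_n}-p^*$.

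We first show that the linearized flow loses its energy in a time proportional to its amplitude (Section 5.1). We then rule out large excursions of the discrete iterates (Section 5.2).

### 5.1 Damping of the Continuous-Time Dynamics

The next lemma allows errors both in the motion and in the choice of direction. We will apply it to flows, to discrete iterates and to noisy iterates.

**Lemma 5 (Damping).** *Under Assumption 1, for every $\epsilon>0$ there are $T,\eta>0$ with the following property. Let $R>0$, and let $\zeta:[0,TR]\to E$ and $s:[0,TR]\to Q$ be measurable. Suppose that*
$$\|\zeta(t)\|\le R,\qquad\Big\|\zeta(t)-\zeta(0)-\int_0^ts\Big\|\le\eta R\qquad\text{for all }t,$$
*and that $\langle J\zeta(t),s(t)\rangle\le-W(\zeta(t))+\eta R$ almost everywhere. Then $W(\zeta(TR))\le\epsilon R$.*

*Proof.* By scaling time and space, take $R=1$. If the claim fails, choose counterexamples $(\zeta^j,s^j)$ with $T=j$ and $\eta=1/j$, and shift them to $[-j,0]$. Each $\zeta^j$ is within $1/j$ of a path with velocity $s^j\in Q$. Along a subsequence, $\zeta^j$ therefore converges locally uniformly to a Lipschitz path $\zeta$ on $(-\infty,0]$, and $s^j$ converges weakly to $\dot\zeta$ on bounded intervals. Integrating the last hypothesis over arbitrary intervals and passing to the limit gives
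$$\|\zeta\|\le1,\qquad W(\zeta(0))\ge\epsilon,\qquad\dot\zeta\in Q,\qquad\langle J\zeta,\dot\zeta\rangle=-W(\zeta)\quad\text{a.e.}$$

Write $\zeta=u+\ell$, with $\ell\in L$ and $u\in E\cap L^\perp$. By (8),
$$\frac d{dt}W(\zeta)=-\langle J\dot\zeta,\dot\zeta\rangle\le-c\|\dot u\|^2$$
for some $c>0$. Hence $W(\zeta(t))\ge\epsilon$ for all $t\le0$. Since $W(\zeta)$ is bounded, we also have $\int_{-\infty}^0\|\dot u\|^2<\infty$.

By (A1), $\langle J\ell,\dot\ell\rangle=0$. Therefore
$$-W(\zeta)=\langle J\zeta,\dot u\rangle+\langle Ju,\dot\ell\rangle=\langle J\zeta,\dot u\rangle-\langle J\dot u,\ell\rangle+\frac d{dt}\langle Ju,\ell\rangle.$$
Integrate over $[-\tau,0]$. Since $\zeta$ is bounded, the Cauchy–Schwarz inequality gives $\epsilon\tau\le C(1+\sqrt\tau)$ for all $\tau>0$, a contradiction. ∎

**Theorem 2 (Finite-time arrival).** *In the unstructured model, every solution of (7) with strictly positive $p(0)$ equals $(p^*,\mu^*)$ from some finite time on.*

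*Proof.* LQY (Lemma 4 and Theorem 3) show that such a solution keeps $p$ strictly positive and that its duality gap tends to zero. By Lemma 2, $z(t)\to z^*$ and $Q=P-z^*$. By Lemmas 3 and 4, $W\ge c_0\|\cdot\|$ on $E$.

Put $\zeta(\tau)=\tau(z(\log\tau)-z^*)$. Then $\zeta'\in Q$, and as $\tau\to\infty$,
$$\|\zeta(\tau)\|=o(\tau),\qquad\langle J\zeta,\zeta'\rangle\le-W(\zeta)+o(1)\|\zeta\|.$$
Apply Lemma 5 with $\epsilon=c_0/2$. There is a time $\tau_0$ such that, for all $\tau\ge\tau_0$ and $R>0$,
$$\|\zeta\|\le R\text{ on }[\tau,\tau+TR]\quad\Longrightarrow\quad\|\zeta(\tau+TR)\|\le R/2.$$
If $\zeta$ were unbounded, this would fail on a window ending at a late record of $\|\zeta\|$. So $\|\zeta\|\le R$ for some $R$. Then $\|\zeta\|\le R/2$ after $\tau_0+TR$, and $\|\zeta\|\le R/4$ after a further time $TR/2$. Continuing in this way, $\zeta=0$ after $\tau_0+2TR$. ∎

### 5.2 Boundedness of the Discrete-Time Algorithm

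**Theorem 3.** *Let Assumption 1 hold. Fix $n_0\ge1$ and a sequence $\rho_n\to0$. There is a constant $C$ such that every sequence in $P$ that obeys (6) and $\|z_n-z^*\|\le\rho_n$ for $n\ge n_0$ satisfies*
$$\|z_n-z^*\|\le C/n\qquad\text{for all }n\ge n_0.$$

The proof, in Section 7, examines a large excursion of $n(z_n-z^*)$. Lemma 5 shows that its energy is negligible throughout. Condition (A2) then shows that a path of zero energy cannot leave the origin.

**Remark 1 (Monotone operators).** If $\Phi$ is monotone on $P$ and $C^1$ near $P$, the convergence hypothesis is automatic. In that case the solution set is convex, and all runs approach it uniformly (Harks, 2026b, Lemma 2). If $z^*+h$ is another solution, then $\Phi(z^*+th)$ is orthogonal to $h$ and to $E_0$ for $0<t<1$. Letting $t\downarrow0$ and differentiating gives $h\in L\cap Y=\{0\}$. Thus Assumption 1 gives a global $O(1/n)$ rate.

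The isotropy condition cannot be relaxed.

**Proposition 3.** *Let $J$ be an invertible $m\times m$ matrix with $\langle J\zeta,\zeta\rangle\ge0$ for all $\zeta$, and suppose that (A1) fails on $E=\mathbb R^m$. There is a polytope with $z^*=0$ in its interior on which (6), with $\Phi(z)=Jz$, has a run without ties such that $\|z_n\|=\Theta(n^{-1/2})$.*

*Proof.* We embed the familiar square spiral, which also appears in Harks (2026a). Choose $\ell_1,\ell_2\in L$ with $\langle J\ell_2,\ell_1\rangle=1$. Since $\ell_1+\ell_2\in L$, we have $\langle J\ell_1,\ell_2\rangle=-1$. Complete them to a basis by vectors $b_j$ so short that $|\langle J\ell_1,b_j\rangle|+|\langle J\ell_2,b_j\rangle|<1$. Let $\mathcal V$ consist of the basis vectors and their negatives, and start at $z_1=\ell_1/2$.

When $nz_n=\alpha\ell_1+\beta\ell_2$, the unique choice is $\mathrm{sign}(\alpha)\ell_2$ if $|\alpha|>|\beta|$, and $-\mathrm{sign}(\beta)\ell_1$ if $|\beta|>|\alpha|$. There are no ties, because $\alpha\in\mathbb Z+\frac12$ and $\beta\in\mathbb Z$. The pair $(\alpha,\beta)$ traces a square spiral whose $k$th side has length $k$. Hence $n\|z_n\|=\Theta(\sqrt n)$. ∎

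At an interior solution, invertibility implies (A2). So among these Jacobians, (A1) is necessary and sufficient for the conclusion of Theorem 3 to hold on every polytope.

#### 5.2.1 Proof of the Main Result

*Proof of Theorem 1.* By Lemma 2(a), the equilibrium is unique. Proposition 2 gives a sequence $\rho_n\to0$ with $\|z_n-z^*\|\le\rho_n$ for all runs. From a common round on, all runs therefore lie where $F$ is smooth. Lemma 3 and Theorem 3 give the bound on the counts. The duality gap is Lipschitz by Lemma 1(a) and vanishes at $z^*$, which gives the second bound. The three cases follow from Lemma 2 and Proposition 1. ∎

## 6 Learning Algorithm

When $\theta$ is unknown, a tracking rule follows the moving target $np^*(\hat\theta_n)$. Here $\hat\theta_n$ is the vector of sample means in the unstructured model and the weighted least-squares estimate in the linear model. Self-play follows this target too.

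**Algorithm 1 (Plug-in FWSP).** In round $n=0,1,\dots$:

1. If $\lambda_{\min}(V_{N_n})\le n^{2/3}$, pull a least-sampled arm and let the skeptic make any move. We call such a round *forced*.
2. Otherwise, apply (2) with parameter $\hat\theta_n$. The skeptic's $K-1$ coordinates are matched, in increasing order, with the arms that are suboptimal under $\hat\theta_n$. If $\hat\theta_n$ is not a valid instance, any moves are allowed.
3. Observe the reward and update the estimate.

**Theorem 4.** *Suppose the equilibrium is regular and strictly complementary, as in all three cases of Theorem 1. Almost surely, only finitely many rounds are forced, $\hat\theta_n$ eventually has a unique optimal allocation, and*
$$\|N_n-np^*(\hat\theta_n)\|=O(\log n).$$

In particular, $\sqrt n\,(p_n-p^*(\hat\theta_n))\to0$. On the scale of statistical fluctuations, self-play is indistinguishable from solving the estimated game in every round.

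## 7 Proofs

*Proof of Lemma 1.* Each $D(\cdot,x)$ is a minimum of linear functions with nonnegative coefficients. This gives nonnegativity, concavity, monotonicity and homogeneity. The last two imply the statement about supports. Joint continuity in $(p,\theta)$ is clear from (4). In (3) it follows from continuity in $p$, since $\theta$ enters only through the factor $(\delta_x^\top\theta)^2$.

At $p>0$, the gradient is the coefficient vector of the minimizer. In (4) the minimizer lies in a compact interval. In (3) it solves a weighted least-squares problem. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of finitely many vectors that do not depend on $p$ (Ben-Tal and Teboulle, 1990). So the gradients are bounded. The Lipschitz bound extends to the boundary because $D(p+t\mathbf 1,x)\downarrow D(p,x)$ as $t\downarrow0$.

For (b), positivity of all payoffs in (4) forces $p>0$, and the minimizer is then $\bar\theta_x=(p_{I^*}\theta_{I^*}+p_x\theta_x)/(p_{I^*}+p_x)$. In (3), positivity forces every $\delta_x$ into the span of the sampled features. This span contains one feature, hence all of them, so $V_p\succ0$. Smoothness follows from the explicit formulas.

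For (c), at $p>0$ we have $g\ge0$, $p^\top g=F(p,\mu)$ and $p^{*\top}g\ge F(p^*,\mu)\ge F^*$. These relations survive limits and convex combinations. The uniform allocation shows that $F^*>0$. ∎

*Proof of Lemma 2.* (a) If $(p',\mu')$ is an equilibrium, so are $(p',\mu^*)$ and $(p^*,\mu')$. Then $F(\cdot,\mu^*)$ is constant between $p^*$ and $p'$. Thus $h=p'-p^*$ lies in $T_{\mathcal A}$ and $h^\top Hh=0$, so $h=0$. Also, $\mu'-\mu^*$ is supported on $\mathcal B$, and $G(\mu'-\mu^*)$ vanishes on the support of $p^*$. So $\mu'=\mu^*$.

(b) Since $F^*>0$, we have $p^*>0$. For $x\in\mathcal X$, condition (5) gives $\mu_x^*\mathrm{KL}(\theta_x\|\bar\theta_x)=F^*$, so $\mu^*>0$. The rows of $G$ indexed by $\mathcal X$ form a positive diagonal matrix, which gives (R2). Next,
$$\partial^2_{p_x}D(p,x)=-\frac{(\bar\theta_x-\theta_x)^2}{(p_{I^*}+p_x)\mathrm{Var}(\bar\theta_x)}<0,$$
where $\mathrm{Var}(\cdot)$ is the variance function of the family. By homogeneity,
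$$h^\top Hh=\sum_x\kappa_x\big(h_{I^*}/p^*_{I^*}-h_x/p_x^*\big)^2$$
with every $\kappa_x>0$. This vanishes only on multiples of $p^*$, which gives (R1).

(c) Let $V=V_{p^*}$ and $y_x=V^{-1}\delta_x$. For $h\in T_{\mathcal A}$, put $\lambda_x=y_x^\top V_hy_x/(\delta_x^\top y_x)$. Differentiating (3) gives, for $x\in\mathcal B$,
$$h^\top\nabla D(p^*,x)=F^*\lambda_x,\qquad-h^\top\nabla^2D(p^*,x)h=\frac{2F^*}{\delta_x^\top y_x}\big\|V^{-1/2}(V_hy_x-\lambda_x\delta_x)\big\|^2.$$
Suppose $h^\top Hh=0$. Since $\mu^*>0$ on $\mathcal B$, we have $V_hy_x=\lambda_x\delta_x$ for all $x\in\mathcal B$. Symmetry of $V_h$ gives
$$(\lambda_x-\lambda_{x'})\,\delta_x^\top V^{-1}\delta_{x'}=0.$$
By connectivity, the $\lambda_x$ share a value $\lambda$. As $0=h^\top G\mu^*=F^*\lambda$, this value is zero. Thus $V_{p^*+th}\,y_x=\delta_x$, and $D(p^*+th,x)=F^*$ for $x\in\mathcal B$ and small $|t|$. By strict complementarity, $p^*+th$ is then feasible and optimal. Uniqueness gives $h=0$, proving (R1).

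Finally, suppose $\eta$ is supported on $\mathcal B$ and $G\eta=0$ on $\mathcal A$. Then $F^*\sum_x\eta_x=p^{*\top}G\eta=0$, and $\mu^*+t\eta$ is a distribution satisfying (5) for small $|t|$. Uniqueness gives $\eta=0$, proving (R2). ∎

*Proof of Proposition 1.* Fix the label of the best arm and write it as $*$. After discarding a closed null set, we may assume that $a_*\ne0$ and that any $d$ or fewer of the $\delta_x$ are linearly independent.

Put $w_i=p_i/(2F^*\sigma_i^2)$ and $A_w=\sum_iw_ia_ia_i^\top$. Optimal allocations correspond to minimizers of $\sum_i\sigma_i^2w_i$ subject to
$$w\ge0,\qquad A_w\succ0,\qquad f_x\triangleq\delta_x^\top A_w^{-1}\delta_x-(\delta_x^\top\theta)^2\le0\quad(x\in\mathcal X).$$
These constraints do not involve $\sigma$. At an equilibrium, (5) gives
$$\sigma_i^2=\sum_x\nu_x(a_i^\top A_w^{-1}\delta_x)^2\quad(i\in\mathcal A),\qquad\nu_x=\frac{\mu_x^*}{2F^*(\delta_x^\top\theta)^2}.\tag{9}$$

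*Step 1: independent differentials.* Fix $I\subseteq[K]$ and $X\subseteq\mathcal X$. Take as variables the features, $\theta$, and weights $w$ with support $I$ and $A_w\succ0$. We claim that the functions $f_x$, $x\in X$, have independent differentials at every common zero. We claim the same after adjoining $r=\delta_k^\top A_w^{-1}\delta_l$, for distinct $k,l\in X$.

Suppose $\sum_x\eta_x\,df_x+2\gamma\,dr=0$ is a nontrivial relation, with $\eta$ supported on $X$. We may take $\gamma\in\{0,1\}$, with $\gamma=0$ when $r$ is absent. After a linear change of coordinates in $\mathbb R^d$, and the dual change for $\theta$, we may assume $A_w=\mathrm{Id}$. Define
$$\Lambda=\mathrm{Id}-\theta\theta^\top,\qquad\Xi=\sum_x\eta_x\delta_x\delta_x^\top+\gamma(\delta_k\delta_l^\top+\delta_l\delta_k^\top),$$
$$t_x=\eta_x\Lambda\delta_x+\gamma(\mathbf 1_{x=k}\,\delta_l+\mathbf 1_{x=l}\,\delta_k).$$
The components of the relation along $w_i$, $a_x$, $a_*$ and $\theta$ give, for all $i$ and $x$,
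$$w_ia_i^\top\Xi a_i=0,\qquad w_x\Xi a_x=-t_x,\qquad w_*\Xi a_*=\sum_xt_x,\qquad\sum_x\eta_x(\delta_x^\top\theta)\delta_x=0.\tag{10}$$
We are at a common zero, so $\delta_x^\top t_x=0$. By (10), $a_x^\top t_x=0$. Adding these gives $a_*^\top t_x=0$. Consequently
$$\Xi a_*=\sum_iw_ia_i\,(a_i^\top\Xi a_*)=0,\qquad\sum_xt_x=0,\qquad w_x\Xi\delta_x=t_x.\tag{11}$$

If $\eta=0$, then $\gamma=1$, and (11) gives $\delta_k+\delta_l=0$, which is impossible. So $\eta\ne0$. By the last equation in (10), it has at least $d+1$ nonzero entries.

For $x\in X$, the vectors $\delta_x/(\delta_x^\top\theta)$ are distinct unit vectors whose inner product with $\theta$ is $1$. It follows that $\delta_x^\top\Lambda\delta_{x'}<0$ for distinct $x,x'\in X$, and that $\|\theta\|>1$. Hence $\Lambda$ is invertible, and $b=\Lambda a_*\ne0$.

Let $X'$ be the support of $\eta$, with $k$ and $l$ removed if $\gamma=1$. For $x\in X'$, the identity $a_*^\top t_x=0$ says that $\delta_x\in b^\perp$. A hyperplane through the origin contains at most $d-1$ of the $\delta_x$. Therefore $\gamma=1$, the vectors $(\delta_x)_{x\in X'}$ form a basis of $b^\perp$, and $\delta_k,\delta_l\notin b^\perp$. In particular, $\sum_{x\in X'}t_x\ne0$. By (11), one of $t_k,t_l$ is nonzero, say $t_k$. Then $w_k>0$, and $\delta_k^\top\Xi\delta_k=\delta_k^\top t_k/w_k=0$.

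For $x\in X'$, (11) gives $\Xi\delta_x=\lambda_x\Lambda\delta_x$ with $\lambda_x\ne0$. Both matrices are symmetric and $\delta_x^\top\Lambda\delta_{x'}\neq0$ for $x\ne x'$, so the $\lambda_x$ share a value $\lambda$. The symmetric matrix $\Xi-\lambda\Lambda$ vanishes on $b^\perp$, so it is a multiple of $bb^\top$. Its quadratic form vanishes at $\delta_k\notin b^\perp$, so it is zero. Thus $0=\Xi a_*=\lambda b\ne0$, a contradiction. The claim follows.

*Step 2: counting dimensions.* By the parametric form of Sard's theorem, for almost every choice of features and $\theta$, zero is a regular value of each of these finitely many systems as a function of $w$ alone. Fix such a choice. The zero set in $w$ is then empty or a manifold of dimension $|I|-|X|$, and the dimension is one less when $r$ is included.

Given an equilibrium, take $I=\mathrm{supp}\,p^*$ and $X=\mathcal B$. By (9), the vector $(\sigma_i^2)_{i\in\mathcal A}$ lies in a smooth image of a manifold of dimension
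$$|\mathrm{supp}\,p^*|-|\mathcal B|+|\mathrm{supp}\,\mu^*|.$$
If two scenarios of $\mathcal B$ are uncorrelated, the dimension is one less. It is therefore smaller than $|\mathcal A|$ unless the equilibrium is strictly complementary and the graph is complete. So both properties hold for almost every $\sigma$.

The optimal value of the program is concave in $(\sigma_i^2)$, and every minimizer $w$ is a supergradient. Hence $w$ is unique for almost every $\sigma$. The gradients $\nabla_wf_x$, $x\in\mathcal B$, are independent on $I$, so (9) then determines $\mu^*$. The exceptional set is semialgebraic, hence measurable, and Fubini's theorem completes the proof. ∎

*Proof of Proposition 2.* Take any sequence of runs and times $n_j\to\infty$. Interpolate the counts linearly. Along a subsequence, the paths $t\mapsto(N_{n_jt},M_{n_jt})/n_j$ converge uniformly on $[0,1]$ to a path $(N(t),M(t))$ that starts at zero and has velocity in $P$. It suffices to show that $(N(1),M(1))$ is an equilibrium. Exceptional rounds contribute nothing to the limit. By continuity of $D$, $\dot M(t)$ is supported on the minimizers of $D(N(t),\cdot)$.

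We first show that $\min_xD(N(t),x)>0$ for $t>0$. The support of $N(t)$ is nondecreasing, so it equals a fixed set $I$ on some interval $(0,t_0]$. Suppose that some payoff vanishes on this interval. By Lemma 1(a), the set of vanishing payoffs is constant there. The measure $M(t)$ is supported on this set, so $F(N(t),M(t))=0$.

Let $g_k$ be the gradient used in a nonexceptional round $k\in[n_jt_0/2,n_jt_0]$. By Lemma 1, $p_k^\top g_k\to0$ uniformly, so $g_{k,i}\to0$ for $i\in I$. On the other hand, $\max_ig_{k,i}\ge F^*-o(1)$. All these rounds therefore pull arms outside $I$, contradicting the definition of $I$. Monotonicity extends positivity to all of $(0,1]$.

By Lemma 1(b), $g(t)=\nabla_pF(N(t),M(t))$ is locally Lipschitz on $(0,1]$, and $\dot N(t)$ is supported on its largest entries. Put $U(t)=\max_ig_i(t)-\min_xD(N(t),x)$. When we differentiate using (8), the mixed terms cancel, leaving
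$$\dot U=\dot N^\top\nabla^2_{pp}F(N,M)\,\dot N\le0.$$
Bounded gradients give $U(t)=O(t)$ as $t\downarrow0$, so $U(1)\le0$. By concavity and homogeneity, $U(1)$ is an upper bound on the duality gap at $(N(1),M(1))$. ∎

*Proof of Theorem 3.* All estimates below are uniform over the admissible sequences.

If $v\in\mathcal V$ and $v-z^*\notin S$, then $\langle\Phi(z_n),v-z^*\rangle>0$ for large $n$. The minimum of this score over $\mathcal V$ is nonpositive. So $s_n=v_n-z^*\in S$ from some round $n_1$ on. Put $\zeta_n=\sum_{k=n_1}^{n-1}s_k\in E$. Then $n(z_n-z^*)=\zeta_n+O(1)$. Since $\Phi(z^*)\perp E$, differentiability gives
$$\|\zeta_n\|=o(n),\qquad\langle J\zeta_n,s_n\rangle\le-W(\zeta_n)+O(1)+o(1)\|\zeta_n\|.\tag{12}$$

Suppose the theorem fails. Then there are admissible sequences, indexed by $j$, and rounds $m_j$ such that
$$R_j\triangleq\|\zeta_{m_j}\|=\max_{n_1\le n\le m_j}\|\zeta_n\|\to\infty.$$

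*Step 1: the energy is negligible.* For any fixed $T>0$, the first part of (12) gives $\zeta_n=o(R_j)$ for $n\le n_1+TR_j$. It follows that the error in the second part is $o(R_j)$ for all $n\le m_j$. Given $\epsilon>0$, take $T$ from Lemma 5. For large $j$, the lemma applies to $(\zeta_{\lfloor t\rfloor},s_{\lfloor t\rfloor})$ on every window $[n-TR_j,n]\subseteq[n_1,m_j]$. It gives $W(\zeta_n)\le\epsilon R_j$. Together with the bound for early rounds and Lemma 4, this yields
$$\max_{n\le m_j}W(\zeta_n)=o(R_j),\qquad\max_{n\le m_j}\|\zeta_n-\pi\zeta_n\|=o(R_j).\tag{13}$$
If $E_0=E$, then $\pi=0$, and this is already a contradiction.

*Step 2: there is no drift at zero energy.* For $s\in S\setminus Q_0$, let $w_{n,s}$ count the rounds in $[n_1,n)$ that select $s$. Then $\pi\zeta_n=\sum_sw_{n,s}\,\pi s$. A linear functional exposing $Q_0$ vanishes on $E_0$ and is positive on $S\setminus Q_0$. Applying it to $\zeta_n$ gives $\sum_sw_{n,s}\le C_1R_j$ for $n\le m_j$.

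Delete the rounds in which $w_n$ does not change, and interpolate linearly. Divide time and space by $R_j$, and extend the path as a constant up to time $C_1$. Along a subsequence, these paths converge uniformly to a nondecreasing Lipschitz path $w$ on $[0,C_1]$. Put $y(t)=\sum_sw_s(t)\,\pi s\in Y$. By (13),
$$y(0)=0,\qquad\|y(C_1)\|=1,\qquad\langle Jy(t),s\rangle\ge0\quad\text{for all }s\in S.$$
By (12) and (13), every selected direction has $\langle J\pi\zeta_n,s_n\rangle\le o(R_j)$. Hence $w_s$ is locally constant wherever $\langle Jy(t),s\rangle>0$.

Let $t\in(0,C_1)$ be a point of differentiability of $w$. If $\dot w_s(t)>0$, the function $\langle Jy(\cdot),s\rangle$ attains its minimum, zero, at $t$. Thus $\langle J\dot y(t),s\rangle=0$. Since $\dot y\in Y$ and $s-\pi s\in E_0$,
$$\langle J\dot y,\dot y\rangle=\sum_s\dot w_s\langle J\dot y,s\rangle=0.$$
So $\dot y\in L\cap Y=\{0\}$ almost everywhere, contradicting $\|y(C_1)\|=1$. ∎

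*Proof of Theorem 4.* In the unstructured model, set $a_i=e_i$ and $\sigma_i=1$. Let $\omega_k$ be the centered reward of round $k$, and put $\xi_n=\sum_{k<n}\sigma_{i_k}^{-2}a_{i_k}\omega_k$. In both models, $\hat\theta_n-\theta=V_{N_n}^{-1}\xi_n$. The martingale $\xi_n$ has uniformly subexponential conditional increments. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely,
$$\|\xi_n-\xi_m\|=O\big(\sqrt{(n-m)\log n}+\log n\big)\quad\text{uniformly in }0\le m\le n.\tag{14}$$
Fix a sample path on which this holds.

*Step 1: consistency.* We have $\lambda_{\min}(V_{N_n})\ge c\min_iN_{n,i}$ for some $c>0$. So only $O(n^{2/3})$ of the first $n$ rounds are forced. For large $n$, some round in $[n/2,n]$ is not forced, and hence $\lambda_{\min}(V_{N_n})\ge(n/2)^{2/3}$. By (14), $\hat\theta_n\to\theta$. Proposition 2 now gives $z_n\to z^*$. Thus $V_{N_n}/n\to V_{p^*}\succ0$, forcing stops, and $\|\hat\theta_n-\theta\|^2=O(n^{-1}\log n)$.

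*Step 2: motion of the target.* By Lemmas 3 and 4, $E_0=E$ and $\mathrm{Proj}_EJ$ is invertible on $E$. The implicit function theorem gives a smooth map $\vartheta\mapsto z^*(\vartheta)\in z^*+E$ near $\theta$ with $\Phi(z^*(\vartheta);\vartheta)\perp E$. Strict complementarity and regularity persist under small perturbations. So $z^*(\vartheta)$ is the unique equilibrium for $\vartheta$.

Let $\chi_n=n(z^*(\hat\theta_n)-z^*)$. Taylor's formula gives
$$\chi_n=\partial_\vartheta z^*(\theta)\,V_{p_n}^{-1}\xi_n+O(\log n).$$
For $n/2\le m\le n$, we have $\|V_{p_n}^{-1}-V_{p_m}^{-1}\|=O((n-m)/n)$. With (14), this gives
$$\|\chi_n-\chi_m\|=O\big(\sqrt{(n-m)\log n}+\log n\big).\tag{15}$$

*Step 3: tracking.* As in the proof of Theorem 3, $s_n=v_n-z^*\in S$ for large $n$. Let $\zeta_n$ be the orthogonal projection of $n(z_n-z^*(\hat\theta_n))$ onto $E$. The remaining component is eventually constant, and for large $m\le n$,
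$$\zeta_n-\zeta_m=\sum_{k=m}^{n-1}s_k-(\chi_n-\chi_m).$$
Expanding $\Phi(\cdot\,;\hat\theta_n)$ around $z^*(\hat\theta_n)$ and using continuity of the Jacobian shows that (12) holds again.

Suppose $\|\zeta_n\|/\log n$ is unbounded, and consider the rounds $n$ at which it sets a record. There, $R=\|\zeta_n\|$ is also a record, $R/\log n\to\infty$, and $R=o(n)$. Take $T$ from Lemma 5 with $\epsilon=c_0/2$. On $[n-TR,n]$, the errors in (12) and (15) are $o(R)$. The lemma gives $W(\zeta_n)\le c_0R/2$, whereas Lemma 4 gives $W(\zeta_n)\ge c_0R$. This contradiction completes the proof. ∎

## 8 Conclusion

For every unstructured BAI instance and almost every linear one, FWSP matches exact tracking up to a bounded number of pulls. Curvature is needed only on the experimenter's side, and in linear bandits it is supplied by correlation between gap estimates. The underlying theorem uses no bandit structure. It extends the $O(1/n)$ theory of Frank–Wolfe on polytopes to saddle points that are linear in one player.

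Several questions remain. Our constant depends on the instance and is not explicit. Proposition 1 treats the variances as generic, so an instance with prescribed variances must be checked through Lemma 2(c) or Definition 1. Connectivity is a sufficient condition, and we do not determine which disconnected instances have unbounded error. Finally, Theorem 4 concerns plug-in estimates and does not cover the posterior-sampling algorithm of LQY.
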